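\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,framed}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Order-Optimality of Queue Replacement:\\ The Complexity of Dynamic User Equilibrium\\ with Route and Departure Time Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines, up to a constant factor, how accurately the dynamic user equilibrium (DUE) with route and departure time choice can be computed in polynomial time for homogeneous users in many-to-one point-queue networks.
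Let $\beta$ and $\gamma$ be the early and late arrival penalties, and let $\delta=\beta\gamma/(\beta+\gamma)$.
We first show that the linear program of the queue replacement approach always yields an exact DUE for slightly perturbed capacities and demands, even when the queue replacement principle fails.
For $\beta\le1/2$ and comparable $\beta$ and $\gamma$, the relative perturbation is $O(\delta)$.
We then prove, for all rational $0<\beta<1$ and $\gamma>0$, that reducing the perturbation to a small absolute constant times $\delta$ is PPAD-hard.
Estimating the equilibrium travel costs within a constant relative error is also PPAD-hard.
Thus, under a standard complexity assumption, the model has no efficient general solution method, and no efficient method improves on the guarantee of queue replacement by more than a constant factor.

\medskip\noindent
\textit{Keywords:} dynamic user equilibrium; route and departure time choice; queue replacement principle; linear programming; PPAD-hardness
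\end{abstract}

\section{Introduction}

The dynamic user equilibrium (DUE) with route and departure time choice (RDTC) carries the bottleneck model of \citet{Vickrey} over to road networks.
It describes the untolled rush hour against which pricing, metering, and capacity expansion are evaluated.
Whether this state can be computed reliably is therefore a basic question for the model.

Closed-form solutions are known for small networks \citep{Kuwahara90,Arnott}.
For general networks, there are variational inequality formulations \citep{Friesz} and existence results \citep{Han13}.
However, the convergence guarantees of the associated algorithms require monotonicity-type properties that network delays do not generally have \citep[see][]{Han19}.
It has been unclear whether this is a weakness of the algorithms or a property of the problem.

The case of homogeneous users and a single destination has looked promising.
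In a Lagrangian-like coordinate system, its equilibrium conditions are linear complementarity conditions \citep{KA93,Akamatsu15}.
For a single origin, the system optimum is obtained from parametric minimum-cost flows \citep{FO}, and the equilibrium can be studied through thin flows \citep{KS,FOV}, for which a strongly polynomial algorithm has recently appeared \citep{Thin}.

The strongest positive results rest on the \textit{queue replacement principle}, which identifies equilibrium queueing delays with the shadow prices of a linear program (LP).
It holds at a single bottleneck \citep{Iryo,Akamatsu21} and, under slope conditions, in corridors \citep{Fu,Sakai24,Sakai26}.
\citet{Sakai25} introduced a generalized version (GQRP) for many-to-one networks and showed that two LPs give an exact DUE whenever it holds.
In an experiment where it failed, the LP solution was still nearly an equilibrium.
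They suggested that a theoretical guarantee for this solution, followed by numerical refinement, would give an efficient general method.
This raises two questions: how good is the LP solution in general, and how far can it be refined?

This study answers both.
We measure the error of a traffic state by the relative perturbation $\eps$ of capacities and demands that makes it an exact equilibrium.
Let $\beta$ and $\gamma$ be the slopes of the schedule delay cost, and let $\delta=\beta\gamma/(\beta+\gamma)$.
\begin{enumerate}
\item On every many-to-one network, the LP yields a state with error at most $\max\{\beta/(1-\beta),\gamma\}/2$ (Theorem~\ref{thm:upper}).
\item There is an absolute constant $\omega>0$ such that, for every fixed $\beta$ and $\gamma$, finding a state with error $\omega\delta$ is PPAD-hard. So is estimating the equilibrium costs within a constant relative error (Theorem~\ref{thm:hard}).
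\end{enumerate}
The second statement is the main result.
PPAD-hardness \citep{Papa} means that a polynomial-time method would also find approximate Nash equilibria of arbitrary games in polynomial time \citep{DGP}, which is widely believed to be impossible.
When $\beta\le1/2$ and the two slopes are comparable, both error levels are of order $\delta$.
The LP thus attains the best order of accuracy available to any efficient method.

Technically, the hardness comes from the one effect that the LP omits: a change in a downstream queue alters the number of upstream users who can reach the destination in a given period.
This interaction is familiar from tandem and merging bottlenecks \citep{Kuwahara90,Arnott}.
We show that it can be amplified.
We construct a corridor in which one additional user from a downstream origin makes room for many additional users from an upstream origin, with no effect in the opposite direction.
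Such corridors simulate the threshold games of \citet{PP}, whose hardness we take from \citet{DFHM}.

The previous queue replacement studies identify conditions under which the LP is exact.
The present guarantee requires no condition on the network, and the lower bound applies to every algorithm.
To our knowledge, it is the first PPAD-hardness result for the bottleneck model with identical users and one destination.

Section~\ref{sec:model} states the model, Section~\ref{sec:upper} proves the guarantee for the LP, and Section~\ref{sec:hard} proves the hardness result.
Section~\ref{sec:disc} discusses implications, Section~\ref{sec:ex} illustrates the amplification, and Section~\ref{sec:concl} concludes.
Longer proofs are in the appendix.

\section{Model}\label{sec:model}

\subsection{Network and users}

The network has a single destination $d$, which is reachable from every node and has no outgoing link.
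Link $(i,j)$ has a free-flow travel time $c_{ij}\ge0$ and a first-in-first-out point queue with capacity $\mu_{ij}>0$.
Some nodes are origins, and origin $i$ has demand $Q_i>0$.
A user's cost is the travel time plus the schedule delay cost
\[
s(t)=\max\{-\beta t,\ \gamma t\},\qquad 0<\beta<1,\quad\gamma>0,
\]
where $t\in\mathbb R$ is the arrival time at $d$. We write $[x]_+=\max\{x,0\}$ and
\[
a=1-\beta,\qquad \delta=\frac{\beta\gamma}{\beta+\gamma}<\min\{\beta,\gamma\}.
\]
For $\sigma\ge0$, the interval $\{t:s(t)\le\sigma\}$ has length $\sigma/\delta$.

In complexity statements, $\beta$ and $\gamma$ are fixed rationals, and $c$, $\mu$, and $Q$ are integers written in unary.
As in time-discretized assignment, a polynomial running time may thus depend on the magnitudes of the data.
This convention makes the hardness result stronger.

\subsection{Dynamic user equilibrium and its approximation}

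We use the formulation of \citet{Sakai25}, in which all variables are indexed by the arrival time $t$.
A \textit{state} consists of integrable origin flows $q_i(t)\ge0$ and link flows $y_{ij}(t)\ge0$, locally absolutely continuous travel times $\pi_i(t)\ge0$ from $i$ to $d$, and origin costs $\rho_i$.
Here $\pi_d=0$, and $q_i=0$ if $i$ is not an origin. Define
\[
w_{ij}(t)=[\pi_i(t)-\pi_j(t)-c_{ij}]_+,\qquad v_i(t)=1-\dot\pi_i(t).
\]
Thus $w_{ij}$ is the queueing delay, and $v_i$ is the rate at which the passing time at node $i$ advances.
A link is \textit{queued} when $w_{ij}>0$.
We require $q$, $y$, and $w$ to vanish outside a bounded interval.

\begin{dfn}\label{dfn:due}
Let $\eps\ge0$. A state is an \textit{$\eps$-DUE} if it satisfies the following conditions, those involving flows or derivatives for almost every $t$.
\begin{itemize}
\item[(i)] \textbf{Demand conservation:} $|\int q_i\dd t-Q_i|\le\eps Q_i$ for every origin $i$.
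\item[(ii)] \textbf{Flow conservation:} $\sum_j y_{ij}=\sum_k y_{ki}+q_i$ for every $i\ne d$.
\item[(iii)] \textbf{Queueing:} $y_{ij}\le(1+\eps)\mu_{ij}v_j$, and $\mu_{ij}v_j\le(1+\eps)y_{ij}$ if $w_{ij}>0$.
\item[(iv)] \textbf{Consistency:} $v_i\ge0$.
\item[(v)] \textbf{Route choice:} $y_{ij}>0$ implies $\pi_i=\pi_j+c_{ij}+w_{ij}$.
\item[(vi)] \textbf{Departure time choice:} $\pi_i+s\ge\rho_i$ for every origin $i$, with equality if $q_i>0$.
\end{itemize}
A \textit{DUE} is a $0$-DUE.
\end{dfn}

For $\eps=0$, this is the problem \texttt{[DUE-LCP]} of \citet{Sakai25} on an initially empty network.\footnote{They treat $w_{ij}\ge0$ as a separate variable with slack $\lambda_{ij}=w_{ij}-\pi_i+\pi_j+c_{ij}\ge0$, and write $\dot w_{ij}+v_i$ in place of $v_j$. If $w_{ij}$ and $\lambda_{ij}$ are both positive, their conditions give $y_{ij}=0$, $\dot w_{ij}=-v_i\le0$, and $\dot\lambda_{ij}=-v_j\le0$. Hence $\min\{w_{ij},\lambda_{ij}\}$ stays zero, which is our formula for $w_{ij}$. Where $\lambda_{ij}=0$, we have $\dot w_{ij}+v_i=v_j$ almost everywhere. Elsewhere, $y_{ij}=w_{ij}=0$.}
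The discharge rate of a bottleneck in clock time is $y_{ij}/v_j$.
An $\eps$-DUE can therefore be read as an exact equilibrium in which capacities fluctuate within a factor $1+\eps$ and demands are off by at most a fraction $\eps$.

The next proposition ensures that our hard instances have solutions in this formulation.
For existence results in other formulations, see \citet{Han13} and \citet{CCL}.

\begin{pro}\label{pro:exist}
Every acyclic many-to-one network has a DUE.
\end{pro}
\begin{proof}See Appendix~\ref{app:exist}.\end{proof}

We often use two facts about absolutely continuous functions.
\begin{itemize}
\item[(F1)] $\dot f=\dot g$ almost everywhere on $\{f=g\}$.
\item[(F2)] If $f(t_0)\le0$ and $\dot f\le0$ almost everywhere on $\{f>0\}$, then $f\le0$ after $t_0$.
\end{itemize}
On a queued link, $\dot w_{ij}=v_j-v_i$.
If such a link has no flow, then (iii) gives $v_j=0$, so $\dot w_{ij}\le0$.
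Hence no queue forms without flow.

\section{Accuracy of the Queue Replacement Approach}\label{sec:upper}

\subsection{Cost determination step}

The cost determination problem of \citet{Sakai25} consists of the DUE conditions with $v_j$ replaced by $1$ in (iii) and with (iv) removed.
Given $\rho$, the conditions at time $t$ depend only on the level $\sigma=s(t)$.
They are the optimality conditions of
\[
\texttt{[LEVEL-LP]}(\sigma)\qquad
\min\ \sum_{(i,j)}c_{ij}y_{ij}+\sum_i(\sigma-\rho_i)q_i
\quad\text{s.t. (ii)},\quad 0\le y\le\mu,\quad q\ge0.
\]
For one origin, this is the parametric minimum-cost flow problem used by \citet{FO}.
Its dual is, up to sign,
\begin{equation}\label{eq:dual}
\min\ \Phi(\pi)=\sum_{(i,j)}\mu_{ij}[\pi_i-\pi_j-c_{ij}]_+
\quad\text{s.t. }\pi_d=0,\quad\pi\ge0,\quad\pi_i\ge\rho_i-\sigma\ \text{ for all origins }i.
\end{equation}
The constraint $\pi\ge0$ is harmless, since taking positive parts does not increase $\Phi$.
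The following lemma is a standard lattice argument \citep{Topkis}.

\begin{lem}\label{lem:lattice}
Problem \eqref{eq:dual} has a least minimizer $\Pi(\sigma)$, and $0\le\Pi_i(\sigma)-\Pi_i(\sigma+\Delta)\le\Delta$ for all $\Delta\ge0$.
\end{lem}
\begin{proof}
Each term of $\Phi$ is a convex function of a difference.
Hence $\Phi$ is unchanged when a constant is added to all coordinates, including that of $d$, and
$\Phi(\pi\wedge\pi')+\Phi(\pi\vee\pi')\le\Phi(\pi)+\Phi(\pi')$ for the componentwise minimum and maximum.
The set of minimizers is nonempty, closed, bounded below, and closed under $\wedge$, so it has a least element.

Let $\pi=\Pi(\sigma)$ and $\pi'=\Pi(\sigma+\Delta)$.
The vectors $\pi\vee\pi'$ and $\pi\wedge\pi'$ are feasible at levels $\sigma$ and $\sigma+\Delta$, respectively.
By the inequality above both are optimal, so $\pi'\le\pi$.
The same argument applies to $\pi\wedge(\pi'+\Delta)$ and $(\pi-\Delta)\vee\pi'$ and gives $\pi\le\pi'+\Delta$.
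\end{proof}

\subsection{Flow determination step}

A rescaling of the LP flows now gives an approximate equilibrium. Define
\[
\eps^*=\frac12\max\Bigl\{\frac{\beta}{1-\beta},\ \gamma\Bigr\}.
\]

\begin{pro}\label{pro:level}
Fix $\rho$. Let $(\hat q(\sigma),\hat y(\sigma))$ be a measurable family of optimal solutions of $\texttt{[LEVEL-LP]}(\sigma)$ that vanishes for large $\sigma$. Then
\begin{equation}\label{eq:state}
\pi(t)=\Pi(s(t)),\qquad (q(t),y(t))=\Bigl(1+\frac{\dot s(t)}2\Bigr)\bigl(\hat q(s(t)),\hat y(s(t))\bigr)
\end{equation}
satisfies (ii)--(vi) with $\eps=\eps^*$, and $\int q\dd t=\delta^{-1}\int_0^\infty\hat q\dd\sigma$.
\end{pro}
\begin{proof}
Feasibility and complementary slackness give (ii), (v), and (vi).
They also give $\hat y_{ij}\le\mu_{ij}$, with equality on queued links.
By Lemma~\ref{lem:lattice}, $v_j$ lies between $1$ and $1+\dot s$, which gives (iv).
The ratio $(1+\dot s/2)/v_j$ lies in $[1-\beta/2,\,(1-\beta/2)/(1-\beta)]$ for $t<0$ and in $[(1+\gamma/2)/(1+\gamma),\,1+\gamma/2]$ for $t>0$.
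In each interval, the upper endpoint is at most $1+\eps^*$ and the product of the endpoints is at least $1$.
This gives (iii).
The last claim follows from $(1-\beta/2)/\beta+(1+\gamma/2)/\gamma=1/\delta$.
\end{proof}

In particular, take any solution of the continuous-time cost determination problem.
Average its flows at times $-\sigma/\beta$ and $\sigma/\gamma$ with weights $\delta/\beta$ and $\delta/\gamma$.
The result is a family as in Proposition~\ref{pro:level} that serves exactly the demand $Q$.
Thus \textit{the candidate cost vector of \citet{Sakai25} is always the cost vector of an $\eps^*$-DUE}.

\subsection{Summary of the procedure}

Let $c_\Sigma$, $\mu_\Sigma$, and $Q_\Sigma$ be the sums of all free-flow times, capacities, and demands.
Put $h=1/\lceil\mu_\Sigma/(\eps^*\delta)\rceil$ and $K=(c_\Sigma+Q_\Sigma)/h$.

\begin{framed}
\begin{description}
\item[Step 1 (Cost determination).]
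Minimize $\sum_{k=1}^K\bigl(\sum c_{ij}y^k_{ij}+kh\sum q_i^k\bigr)$, where each $(q^k,y^k)$ is feasible for \texttt{[LEVEL-LP]} and $\sum_kq^k=\delta Q/h$.
Take optimal multipliers $\rho_i\in h\mathbb Z$ for the last constraint.
Compute $\Pi(kh)$ for $0\le k\le K$ and interpolate linearly.
\item[Step 2 (Flow determination).]
For $0\le k<K$, solve $\texttt{[LEVEL-LP]}(kh+h/2)$ with the additional constraint $q\ge q^{k+1}$.
Use the solution as $(\hat q,\hat y)$ on $[kh,kh+h)$.
Set $\hat q$, $\hat y$, and $\Pi$ to zero from level $Kh$ on, and return \eqref{eq:state}.
\end{description}
\end{framed}

\begin{thm}\label{thm:upper}
On every many-to-one network, this procedure returns an $\eps^*$-DUE in polynomial time.
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Hardness of Refinement}\label{sec:hard}

\subsection{Overview of the reduction}

We reduce from the threshold games of \citet{PP}.
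Such a game is a directed graph whose vertices are players.
For $e>0$, an \textit{$e$-solution} assigns $x_i\in[0,1]$ to each player so that
\begin{equation}\label{eq:game}
\sum_{i'\to i}x_{i'}>\tfrac12+e\ \Rightarrow\ x_i\le e,
\qquad
\sum_{i'\to i}x_{i'}<\tfrac12-e\ \Rightarrow\ x_i\ge1-e.
\end{equation}

\begin{lem}[{\citealp[Theorem~4.23]{DFHM}}]\label{lem:game}
For every constant $e\in(0,1/6)$, finding an $e$-solution is PPAD-complete, even if all in-degrees and out-degrees are at most two.
\end{lem}

Fix such a game with $e=1/7$ and, without loss of generality, no isolated player.
Each player becomes an origin, and $x_i$ is read from its equilibrium cost.
Each arc $i\to i'$ becomes a corridor with a downstream ramp from $i$ and an upstream ramp from $i'$.
One further origin, the hub, keeps all corridors congested.

The hub's users also enter each corridor through intermediate ramps.
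These ramps are used one after another, from upstream to downstream, and each has twice the inflow rate of the previous one.
An additional user from $i$ postpones the start of each intermediate ramp and postpones its end by only half as much.
Every such ramp, except the last, therefore admits half a user fewer.
The total throughput is fixed, so all the released capacity goes to $i'$.

\subsection{Construction of the network}

We use the constants
\[
p=85,\qquad P=2^p,\qquad U=P^2,\qquad G=\frac{p-5}2=40,\qquad B=\Bigl(p-\frac34\Bigr)P+2p+8,
\]
\[
\omega=P^{-5},\qquad \nu=48P^{-2},\qquad \kappa=\frac{\delta}{8P},\qquad R=\frac{\beta(U+p)}{\kappa},\qquad G'=(1-\kappa P)G\ge35.
\]
Put $\mu_j=(1-2^j\kappa)/a$ for $1\le j\le p$, and $\mu_{p+1}=1$.
Then $\mu_1>\dots>\mu_p>1$.
The hub is node $0$.

\paragraph{Corridors.}
For each arc $i\to i'$, create new nodes $1,\dots,p$, write $p+1$ for $d$, and add the following links.
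\begin{itemize}
\item For $1\le j\le p+1$, \textit{main link} $j$ runs from $j-1$ to $j$, with capacity $\mu_j$ and free-flow time $0$.
\item For $j\in\{2,p-1\}$, an \textit{exit} runs from $j$ to $d$, with capacity $\kappa P$ and free-flow time $(\mu_j-1)U/(\kappa\mu_j)$.
\item For $3\le j\le p-2$, a \textit{ramp} runs from the hub to $j$, with free-flow time $2^j(U+j)/\mu_j$.
\item A ramp runs from $i$ to $j=p$, and another from $i'$ to $j=1$, each with free-flow time $2^jU/\mu_j$.
\end{itemize}

\paragraph{Origins.}
A player $i$ with in-degree $n_i^-$ and out-degree $n_i^+$ has demand
\begin{equation}\label{eq:Q}
Q_i=n_i^-\bigl(B-\tfrac32-G'\bigr)+n_i^+\bigl(pP-\tfrac32\bigr)-\tfrac12G'>0.
\end{equation}
It has a \textit{feeder} $(0,i)$ with free-flow time $2a$, and a \textit{bypass} $(i,d)$ with free-flow time $R-a$ and capacity $4Q_i/(a\nu)$.
Let $M$ be the total capacity of the links into $d$ defined so far.
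The hub has demand $Q_0=5MR/\delta$, and a bypass $(0,d)$ with free-flow time $R$ and capacity $4Q_0/(a\nu)$.
All ramps and feeders have capacity $4M/a$.
The network is acyclic.

\subsection{Equilibrium costs and flows}

Fix any $\eps$-DUE of this network with $\eps=\omega\delta$, and define $\xi_i=(\rho_0-\rho_i)/a$ for each player.
The feeders and bypasses confine $\xi_i$ to approximately $[1,2]$.
A link is \textit{used} if its total flow is positive.

\begin{lem}\label{lem:box}
\begin{itemize}
\item[(a)] No ramp or feeder is ever queued. At almost every time when flow leaves an origin $i$, we have $\pi_i+s=\rho_i$.
\item[(b)] $R<\rho_0\le R+a\nu$, and $1-\nu\le\xi_i\le2$ for every player $i$.
\item[(c)] If the feeder of player $i$ is used, then $\xi_i=2$. If its bypass is used, then $\xi_i<1+\nu$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix~\ref{app:box}.\end{proof}

Now consider the corridor of an arc $i\to i'$, and put
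\begin{equation}\label{eq:b}
b_1=(1-2\kappa)\xi_{i'},\qquad b_p=(1-\kappa P)\xi_i,\qquad b_j=j2^j\quad(3\le j\le p-2).
\end{equation}
By Lemma~\ref{lem:box}, $b_1,b_p\in[0.8,2]$.
We will show that, in a rescaled time $u$, the cumulative net inflows at the corridor nodes are close to the solution of the following recursion, which runs from $j=p$ down to $j=1$:
\begin{equation}\label{eq:rec}
\bar J_j(u)=
\begin{cases}
-P[u]_+ & j\in\{2,p-1\},\\
\max\limits_{-U\le u'\le u}\bigl[2^ju'-b_j-\bar S_{j+1}(u')\bigr]_+ & \text{otherwise},
\end{cases}
\qquad \bar S_j=\sum_{k=j}^p\bar J_k.
\end{equation}

\begin{lem}\label{lem:rec}
The solution of \eqref{eq:rec} satisfies
\[
\bar J_p(p)=pP-b_p,\qquad \bar J_1(p)=B-b_1-Gb_p.
\]
Moreover, $|\bar S_j(u)|\le2P(p+1)$ for $u\le p+1$, and $\bar J_1$ and $\bar J_p$ have slopes in $[0,2P]$ on $[p,p+1]$.
\end{lem}
\begin{proof}
Write $b=b_p$. We have $\bar J_p=[Pu-b]_+$ and $\bar S_{p-1}=-\min\{P[u]_+,b\}$.
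Let $T_j=j-2^{-j}b$ for $3\le j\le p-2$, and $T_{p-1}=\infty$.
These times are increasing and exceed $b/P$.
We claim that
\[
\bar J_j(u)=2^j\bigl[\min\{u,T_{j+1}\}-T_j\bigr]_+\qquad(3\le j\le p-2).
\]
Assume this for all larger indices in the range.
For $u\le T_{j+1}$ we have $\bar S_{j+1}=\bar S_{p-1}$.
Hence $2^ju-b_j-\bar S_{j+1}(u)\le2^j(u-T_j)$, with equality if $u\ge b/P$.
For $u>T_{j+1}$, the slope of $\bar S_{j+1}$ is at least $2^{j+1}$, so the same expression decreases.
This proves the claim.

Consequently, $\bar J_j(p)=2^j+b/2$ for the $p-5$ indices $3\le j\le p-3$, and $\bar J_{p-2}(p)=P/2+b$.
Summing gives $\bar S_3(p)=3P/4-8+Gb$.
The function $\bar S_3$ vanishes for $u\le0$ and has slope at most $P/4$.
Hence $\bar S_2=\bar S_3-P[u]_+$ is nonincreasing, and $\bar J_1=[2u-b_1-\bar S_2]_+$.
This gives $\bar J_1(p)$ and the slope bounds.
Finally, $\bar S_j\ge-2P[u]_+$ for all $j$, $\bar S_j\le P[u]_+$ for $j\ge2$, and $\bar S_1=\max\{\bar S_2,2u-b_1\}$.
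\end{proof}

The next lemma is the core of the reduction.
It holds for every $\eps$-DUE, with no assumption on where or when queues form.

\begin{lem}[Amplification]\label{lem:amp}
In the corridor of $i\to i'$, the total flow on the ramp from $i$ is within $0.01$ of $pP-b_p$.
The total flow on the ramp from $i'$ is within $0.01$ of $B-b_1-G'\xi_i$.
\end{lem}
\begin{proof}See Appendix~\ref{app:amp}.\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:hard}
Fix any rational $\beta\in(0,1)$ and $\gamma>0$.
Let $\omega=2^{-425}$ and $\eta=\omega(1-\beta)\gamma/(\beta+\gamma)$.
The following problem is PPAD-hard:
given an acyclic many-to-one network, find a vector $\hat\rho$ such that some $\omega\delta$-DUE satisfies $|\hat\rho_i-\rho_i|\le\eta\rho_i$ at every origin.
In particular, it is PPAD-hard
\begin{itemize}
\item[(a)] to compute an $\omega\delta$-DUE, and
\item[(b)] to estimate the cost vector of an exact DUE within relative error $\eta$.
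\end{itemize}
\end{thm}

\begin{proof}
Build the network above.
Its data have a common denominator depending only on $\beta$ and $\gamma$, and magnitudes at most linear in the size of the game.
Definition~\ref{dfn:due} is invariant under multiplying $(\mu,Q)$ by a constant.
It is also invariant under multiplying $(c,Q)$ by a constant, which multiplies times and costs by that constant.
The instance can therefore be written with unary integers in polynomial time, and we may argue in the original units.
By Proposition~\ref{pro:exist}, a solution $\hat\rho$ exists.

Take any solution $\hat\rho$ and a corresponding $\omega\delta$-DUE.
Let $x_i$ be the projection of $(\hat\rho_0-\hat\rho_i)/a-1$ onto $[0,1]$.
All origin costs are at most $2\beta P^2/\kappa$, and $\eta=\omega a\delta/\beta$.
Hence each estimate has error at most $16aP^{-2}$.
With Lemma~\ref{lem:box}(b), this gives $|x_i-(\xi_i-1)|\le0.01$.

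Let $F_i$ be the total flow on the ramps leaving player $i$.
There are at most four such ramps, and in each corridor $b_1$ and $b_p$ are within $0.7$ of $3/2$.
Also, $\eps Q_i<1$.
Lemma~\ref{lem:amp} and \eqref{eq:Q} therefore give
\begin{equation}\label{eq:balance}
\Bigl|F_i-\int q_i\dd t+G'\Bigl(\sum_{i'\to i}(\xi_{i'}-1)-\frac12\Bigr)\Bigr|\le4(0.71)+1<4.
\end{equation}
By flow conservation, $F_i-\int q_i\dd t$ is the total flow on the feeder of $i$ minus that on its bypass.

Suppose that $\sum_{i'\to i}x_{i'}>1/2+1/7$.
Then $\sum_{i'\to i}(\xi_{i'}-1)-1/2>0.12$.
Since $0.12\,G'>4$, \eqref{eq:balance} shows that the bypass is used.
By Lemma~\ref{lem:box}(c), $\xi_i<1+\nu$, and so $x_i\le1/7$.
If instead $\sum_{i'\to i}x_{i'}<1/2-1/7$, the same argument shows that the feeder is used.
Then $\xi_i=2$ and $x_i\ge6/7$.
Thus $x$ satisfies \eqref{eq:game}, and Lemma~\ref{lem:game} completes the proof.
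\end{proof}

\begin{cor}[Order-optimality of queue replacement]\label{cor:opt}
Let $\beta\le1/2$ and $1/r\le\gamma/\beta\le r$.
A $(1+r)\delta$-DUE can be computed in polynomial time by queue replacement, whereas computing an $\omega\delta$-DUE is PPAD-hard.
Estimating the DUE costs within relative error $\omega/(2+2r)$ is PPAD-hard, however small the slopes are.
\end{cor}
\begin{proof}
Both $\beta/\delta$ and $\gamma/\delta$ are at most $1+r$.
Hence $\eps^*\le(1+r)\delta$ and $\eta\ge\omega/(2+2r)$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Policy implications}

In the cost determination problem, $\rho$ is a subgradient of a convex function of the demand.
Cross effects between origins are then symmetric wherever they are defined.
Lemma~\ref{lem:amp} shows how far an untolled network can depart from this.
Within one corridor, the cost at one origin affects the flow of another far more than it affects its own flow, while the reverse effect is absent.
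An appraisal based on shadow prices cannot capture such responses.

\citet{Sakai25} propose flattening the effective schedule delay cost to make the GQRP more likely to hold.
Theorem~\ref{thm:upper} supports this idea on every network: flattening both slopes reduces the error bound at least in proportion.
However, the constant for cost estimation in Corollary~\ref{cor:opt} does not shrink with the slopes.
No degree of flattening fixed in advance makes the exact costs efficiently predictable on all networks.

\subsection{Algorithmic implications}

The LP solution is a provably good initial point, as \citet{Sakai25} expected.
Unless all PPAD problems are solvable in polynomial time, however, no refinement always reaches error $\omega\delta$ in polynomial time.
This applies to alternating cost and flow updates, to fixed-point iterations, and to any other method.

The hard instances need no user heterogeneity, tolls, spillback, or directed cycles.
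Their corridors have constant size and a simple response to given costs.
The difficulty lies in finding costs that balance all origin demands at once, so faster network loading does not remove it.

\section{Numerical Example}\label{sec:ex}

The amplification can be checked by hand on a shorter corridor.
Table~\ref{tab:ex} evaluates \eqref{eq:rec} for $p=11$ and $b_1=1$, so that $G=3$.
Lowering $b_p$ from $2$ to $1$ corresponds to a higher cost at the downstream origin, which then sends one more user.
The hub's ramps admit four fewer users, and the upstream origin sends three more at an unchanged cost.
A change in $b_1$, in contrast, affects no ramp other than that at node $1$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|r|r|r|}
\hline
Net inflow at $u=11$ & $b_p=2$ & $b_p=1$ & Change\\ \hline\hline
Upstream origin (node 1) & 21015 & 21018 & $+3$\\ \hline
Hub ramps (nodes 3--8) & 510 & 507 & $-3$\\ \hline
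Last hub ramp (node 9) & 1026 & 1025 & $-1$\\ \hline
Downstream origin (node 11) & 22526 & 22527 & $+1$\\ \hline
Exits (nodes 2 and 10) & $-45056$ & $-45056$ & $0$\\ \hline
\end{tabular}
\caption{Amplification in the recursion \eqref{eq:rec} with $p=11$.}
\label{tab:ex}
\end{table}

\section{Conclusion}\label{sec:concl}

This study proved that the DUE-RDTC problem is PPAD-hard for homogeneous users and a single destination, for every fixed pair of rational schedule delay slopes.
It also proved that the queue replacement LP gives an approximate equilibrium on every many-to-one network.
For comparable slopes with $\beta\le1/2$, the two results locate the limit of efficient computation at a perturbation of order $\delta$.

The constant $\omega$ is extremely small and has not been optimized, so the lower bound identifies an order of magnitude in $\delta$ and not a practical tolerance.
The sharp constant remains open, as does the correct order when $\gamma/\beta$ is extreme or $\beta$ approaches $1$.
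We have not addressed membership in PPAD or aggregate error measures such as the relative gap.

\appendix
\section{Proofs of Lemmas, Proposition, and Theorem}

\subsection{Proof of Proposition~\ref{pro:exist}}\label{app:exist}

Let $V=\max\{\mu_\Sigma/\min\mu_{ij},\,1+\gamma\}$ and $\bar\rho=1+\sum(c_{ij}+Q_\Sigma/\mu_{ij})$.
Choose $T$ with $s(\pm T)\ge\bar\rho$.
Let $\mathcal X$ be the set of $(q,y,v,\rho)$ in which $q_i,y_{ij}:[-T,T]\to[0,\mu_\Sigma]$ and $v_i:[-T,T]\to[0,V]$ are measurable, $v_d=1$, and $\rho_i\in[0,\bar\rho]$.
This set is convex, compact, and metrizable in the weak-$*$ topology.

For a point of $\mathcal X$, put $\bar\pi_i(t)=\int_{-T}^t(1-v_i)$.
Put $\ell_i=[\rho_i-s]_+$ at origins and $\ell_i=0$ elsewhere.
Set $\pi_d=0$, and define for the other nodes, from upstream to downstream,
\[
m_i=\max\Bigl\{\ell_i,\ \max_{(k,i)}(\pi_k-c_{ki})\Bigr\},\qquad
\pi_i=\min\{\max\{\bar\pi_i,\ell_i\},\,m_i\}.
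\]
These functions depend continuously on the point, in the uniform norm.
Let $\Gamma(q,y,v,\rho)$ consist of all $(q^*,y^*,v^*,\rho^*)\in\mathcal X$ such that
\begin{itemize}
\item $(q^*,y^*,v^*)$ satisfies (ii), (iii), (v), and (vi) with $\eps=0$, for the given $\pi$ and $\rho$;
\item $v_i^*=0$ where $\bar\pi_i<\ell_i$, and $v_i^*=V$ where $\bar\pi_i>m_i$;
\item $\rho_i^*$ is the projection of $\rho_i+Q_i-\int q_i\dd t$ onto $[0,\bar\rho]$.
\end{itemize}
The constraints on $(q^*,y^*,v^*)$ are linear.
Each is imposed everywhere, or where a strict inequality between the continuous functions above holds.
Hence $\Gamma$ has convex values and a closed graph.

To see that the values are nonempty, fix $t$.
Give each queued link into $d$ its capacity as flow, and give the other links into $d$ no flow.
Process the remaining nodes from downstream to upstream.
At node $i$, the outflow $f_i$ is already determined, and we supply it as follows, setting unmentioned inflows to zero.
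\begin{itemize}
\item If $\bar\pi_i<\ell_i$, set $v_i^*=0$ and $q_i^*=f_i$.
\item Otherwise, if some incoming link is queued, let $v_i^*$ be $f_i$ divided by the total capacity of the queued incoming links. Give each of them the flow $\mu_{ki}v_i^*$. Here $\pi_i<m_i$, so $v_i^*$ is not prescribed.
\item Otherwise $\pi_i=m_i$. Set $v_i^*=V$, and supply $f_i$ through $q_i^*$ or through one incoming link, whichever attains the maximum defining $m_i$.
\end{itemize}
Inductively, $f_i>0$ only if $\pi_i>0$.
Thus $q_i^*>0$ only if $\pi_i=\ell_i>0$, that is, only at an origin with $\pi_i+s=\rho_i$.
Acyclicity gives $f_i\le\mu_\Sigma$, so all bounds hold.
The construction has finitely many cases and is measurable in $t$.

By the Kakutani--Fan--Glicksberg theorem \citep{Glicksberg}, $\Gamma$ has a fixed point.
There, $\dot{\bar\pi}_i=1\ge\dot\ell_i$ on $\{\bar\pi_i<\ell_i\}$, so (F2) gives $\bar\pi_i\ge\ell_i$.
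If $\pi_k=\bar\pi_k$ at all upstream nodes, then $\dot m_i\ge1-V$, and (F2) gives $\bar\pi_i\le m_i$.
Thus $\pi=\bar\pi$ and $v=1-\dot\pi$.
Since $\ell(\pm T)=0$, we have $\pi(\pm T)=0$.
Extending $\pi$, $q$, and $y$ by zero gives a state satisfying (ii)--(vi).

If $\int q_i\dd t>Q_i$, the projection forces $\rho_i=0$.
Then $q_i=0$ by (vi), a contradiction.
Hence the total flow is at most $Q_\Sigma$.
On a queued link, $\dot w_{ij}\le v_j=y_{ij}/\mu_{ij}$, so $w_{ij}\le Q_\Sigma/\mu_{ij}$.
It follows that $\rho_i\le\pi_i(0)<\bar\rho$.
The projection then rules out $\int q_i\dd t<Q_i$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $|q|=\sum_iq_i$.
The problem in Step~1 is a minimum-cost flow problem on $K$ copies of the network that share $d$.
It is feasible, because $q^k=\delta Q/(Kh)$ has $|q^k|\le1$ and all capacities are at least $1$.
Its costs lie in $h\mathbb Z$, so optimal node potentials $\pi^k$ and $\rho$ in $h\mathbb Z$ can be found in polynomial time.
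By complementary slackness, $(q^k,y^k)$ solves $\texttt{[LEVEL-LP]}(kh)$.

Suppose that some $\rho_i>Kh$.
For every $k$ with $kh\le Q_\Sigma$, we then have $\pi^k_i>c_\Sigma$.
Some link therefore has a potential drop exceeding its free-flow time and is saturated.
Potentials do not increase along links with flow, so this link lies on no flow cycle, and $|q^k|\ge1$.
This gives $\sum_k|q^k|\ge Q_\Sigma/h>\delta Q_\Sigma/h$, a contradiction.
Hence $\rho\le Kh$, and zero flows and potentials are optimal for $\sigma\ge Kh$.

View $\texttt{[LEVEL-LP]}(\sigma)$ as a circulation problem by adding a node $o$, arcs $(o,i)$ of cost $-\rho_i$, and an arc $(d,o)$ of cost $\sigma$.
The cost of any simple residual cycle lies in $h\mathbb Z+\{0,\pm\sigma\}$, so its sign is constant on $(kh,kh+h)$.
A flow that is optimal at the midpoint is therefore optimal on the closed interval, and the optimal value is affine there.
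By convexity of $\Phi$, the interpolated potentials are optimal too.
They satisfy the inequalities of Lemma~\ref{lem:lattice}.
These are the only properties of $\Pi$ used in Proposition~\ref{pro:level}.

Next, take an optimal flow at the midpoint, and decompose its difference from $(q^{k+1},y^{k+1})$ conformally into simple cycles.
Each cycle has nonnegative cost at $kh+h$ and nonpositive cost at the midpoint.
Hence no cycle uses $(d,o)$ backward.
Those that avoid $(d,o)$ have zero cost and can be deleted.
Each remaining cycle increases one $q_i$ and decreases none.
Thus the additional constraint in Step~2 does not affect optimality.

Let $\hat q^k$ be the origin flow found in Step~2.
Adding the optimality inequalities at levels $kh$ and $kh+h/2$ gives $|\hat q^k|\le|q^k|$ for $k\ge1$.
Also, $|\hat q^0|\le\mu_\Sigma$. Therefore
\[
0\le\sum_{k=0}^{K-1}(\hat q_i^k-q_i^{k+1})\le\sum_{k=0}^{K-1}(|\hat q^k|-|q^{k+1}|)\le\mu_\Sigma.
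\]
By Proposition~\ref{pro:level}, the returned state satisfies (ii)--(vi), and its demand error is at most $h\mu_\Sigma/\delta\le\eps^*\le\eps^*Q_i$.
Each $\Pi(kh)$ is found by minimizing $\sum_i\pi_i$ over the optimal solutions of \eqref{eq:dual}.
The procedure thus solves polynomially many LPs of polynomial size. \qed

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}

Call an origin $i$ \textit{regular} if $\pi_i+s=\rho_i$ at almost every time when flow leaves it.
Consider a ramp or feeder $(i,j)$ whose tail is regular.
Its flow reaches $d$ through links other than the hub's bypass, so $y_{ij}\le2M$.
If the link is queued and has flow, then (iii) gives $v_j\le a$, while (F1) gives $v_i=1+\dot s\ge a$.
Hence $\dot w_{ij}\le0$, and the same holds without flow.
By (F2), the link is never queued.

The hub has no incoming link and is therefore regular.
For a player $i$, it follows that $\pi_i+s\ge\rho_0-2a$, with equality when its feeder has flow.
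Since $q_i>0$ on a set of positive measure, $\rho_i\ge\rho_0-2a$, that is, $\xi_i\le2$.
When the feeder has flow, (vi) gives $\rho_i\le\pi_i+s=\rho_0-2a$.
In that case $\xi_i=2$ and $\pi_i+s=\rho_i$.
Thus every player is regular.
This proves (a) and the first part of (c).

By regularity, a bypass $(i,d)$ is unused if $\rho_i\le c_{id}$.
If $\rho_i>c_{id}$, it is queued whenever $s<\rho_i-c_{id}$, so its total flow is at least $\mu_{id}(\rho_i-c_{id})/2$.
If no flow enters $i$, this total is at most $2Q_i$, which gives
\begin{equation}\label{eq:cap}
\rho_i\le c_{id}+a\nu.
\end{equation}
In particular, $\rho_0\le R+a\nu$.
If $\rho_0\le R$, the hub's bypass is unused, and $\int q_0\dd t\le2MR/\delta<Q_0/2$.
This contradicts (i), so $\rho_0>R$.

For a player with $\xi_i<2$, the feeder is unused, and \eqref{eq:cap} gives $\xi_i\ge1-\nu$.
Finally, if the bypass of a player is used, then $\rho_i>R-a$, so $\xi_i<1+\nu$. \qed

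\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Write $y_j$ and $w_j$ for the flow and queueing delay on main link $j$.
By flow conservation and the capacities of the three links from the corridor into $d$,
\begin{equation}\label{eq:ybound}
y_j\le(1+\eps)(1+\delta/4)\le2.
\end{equation}
As a convention, put $\mu_0=1/a$.
We have $\mu_j/\mu_{j-1}\le1-2\kappa$ for $1\le j\le p+1$; for $j=p+1$ this follows from $\beta-\kappa P\ge2\kappa$.
Since $\eps=8P^{-4}\kappa$,
\begin{equation}\label{eq:gap}
\mu_{j-1}>(1+\eps)^2\mu_j\qquad(1\le j\le p+1).
\end{equation}

Call $j$ an \textit{exit node} if $j\in\{2,p-1\}$, and a \textit{ramp node} if it is any other node in $\{1,\dots,p\}$.
By Lemma~\ref{lem:box}(a) and \eqref{eq:b}, each ramp node satisfies
\begin{equation}\label{eq:ramp}
\pi_j+s\ge\rho_0-D_j,\qquad D_j=\frac{2^jU+b_j}{\mu_j}>0.
\end{equation}
A ramp node is \textit{open} when equality holds in \eqref{eq:ramp}.
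An exit node is open when $\pi_j\ge c_{jd}$.
A ramp or exit has flow only while its node is open.

Let $t_0=-\rho_0/\beta$.
Before $t_0$, the schedule delay cost exceeds every origin cost, so there is no flow and no queue.
Hence $\pi_j(t_0)=0$ along the corridor, and no node is open at $t_0$.
For $t\in[t_0,0]$, define
\[
\theta=t-t_0,\qquad u=\kappa\theta-U,\qquad \hat S_j=\theta-\mu_j(\theta-\pi_j),\qquad k_j=\frac{\mu_j-1}{\kappa}.
\]
Then $s=\rho_0-\beta\theta$, and $k_j\ge\beta/\kappa-P\ge7P$ for $1\le j\le p$.
By Lemma~\ref{lem:box}(b), $u$ runs from $-U$ to a value in $[p,p+\nu]$.
Direct substitution gives
\begin{align}
\mu_j(\pi_j+s-\rho_0+D_j)&=\hat S_j-(2^ju-b_j)&&\text{at a ramp node},\label{eq:rampS}\\
\mu_j(\pi_j-c_{jd})&=\hat S_j+k_ju&&\text{at an exit node}.\label{eq:exitS}
\end{align}

\paragraph{Step 1: All main links become queued.}
Let $t_1$ be the first time in $(t_0,0]$ at which a node is open, or $0$ if there is none.
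On $(t_0,t_1)$, all main links have the same flow $y$.
At least one of them is queued at each time, since $\pi_0\ge\beta\theta>0$.

Consider almost any such time with $y>0$.
Then $v_0=a$, and $\dot w_j=v_j-v_{j-1}$ for all $j$ by (v) and (F1).
Suppose that $\mu_{j-1}v_{j-1}\le(1+\eps)y$.
By (iii) and \eqref{eq:gap},
\[
v_j\ge\frac{y}{(1+\eps)\mu_j}>\frac{(1+\eps)y}{\mu_{j-1}}\ge v_{j-1}.
\]
Thus $\dot w_j>0$.
By (F1), link $j$ is queued, and so $\mu_jv_j\le(1+\eps)y$.
Starting this induction from a queued link shows that the last link is queued, so $1\le(1+\eps)y$.
Since $\mu_0v_0=1$, the induction can now be started from $j=1$.
Hence $\dot w_j>0$ for every $j$, almost everywhere on $\{y>0\}$.

Almost everywhere on $\{y=0\}$, the last link is not queued, so $\dot w_{p+1}=0$.
The set $\{y>0\}$ has positive measure in every interval $(t_0,t)$, because no queue forms without flow.
Therefore $w_{p+1}>0$ on $(t_0,t_1]$.
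It follows that $y>0$ almost everywhere, and all main links are queued on $(t_0,t_1]$.

\paragraph{Step 2: Travel times measure cumulative inflows.}
Let $t_2\ge t_1$ be the supremum of the times $t\le0$ such that all main links are queued on $(t_0,t]$.
Steps 2--4 concern the interval $[t_0,t_2]$.

Let $J_j$ be the cumulative ramp flow into node $j$, or minus the cumulative exit flow from it.
Put $S_j=\sum_{k=j}^pJ_k$ and $Y_j=\int_{t_0}^ty_j$.
Flow conservation gives $S_j=Y_{p+1}-Y_j$.
Since $\int_{t_0}^tv_j=\theta-\pi_j$, condition (iii) and \eqref{eq:ybound} give
\[
|Y_j-\mu_j(\theta-\pi_j)|\le\eps Y_j\le2\eps\theta,\qquad |Y_{p+1}-\theta|\le\eps\theta.
\]
Using $\theta\le2P^2/\kappa$, we obtain
\begin{equation}\label{eq:close}
|\hat S_j-S_j|\le3\eps\theta\le48P^{-2}=\nu.
\end{equation}

\paragraph{Step 3: The inflows follow the recursion.}
Put $u_0=\nu/P$.
Up to $t_1$ we have $S_j=0$, so $|\hat S_j|\le\nu$.
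By \eqref{eq:rampS}, \eqref{eq:exitS}, and $b_j\ge0.8$, no node opens before $u=-u_0$.

Each exit carries at most $(1+\eps)P$ per unit of $u$.
Hence $S_j\ge-3P(u+u_0)$ for $u\ge-u_0$.
For $u>u_0$, this gives
\[
\hat S_j+k_ju\ge-3P(u+u_0)-Pu_0+7Pu=4P(u-u_0)>0.
\]
By \eqref{eq:exitS}, both exits are then queued, and each carries at least $P/(1+\eps)$ per unit of $u$.
At an exit node, therefore,
\[
|J_j-\bar J_j|\le(1+\eps)Pu_0+\eps P(p+1)\le3\nu.
\]

At a ramp node, put $f_j=2^ju-b_j-S_{j+1}-(\hat S_j-S_j)$.
The function $J_j$ is continuous, nondecreasing, and initially zero.
By \eqref{eq:ramp} and \eqref{eq:rampS}, $J_j\ge f_j$, and $J_j$ increases only where equality holds.
These properties give the reflection formula \citep[e.g.,][]{Harrison}
\[
J_j(u)=\max_{-U\le u'\le u}[f_j(u')]_+.
\]
Indeed, $J_j$ is at least the right-hand side, and it cannot increase while it exceeds the right-hand side.

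Let $E_j=\sup|S_j-\bar S_j|$, with $E_{p+1}=0$.
Comparison with \eqref{eq:rec} shows that $|J_j-\bar J_j|\le E_{j+1}+3\nu$ at every node.
Hence $E_j\le2E_{j+1}+3\nu$, and
\begin{equation}\label{eq:err}
|S_j-\bar S_j|\le3P\nu,\qquad |J_j-\bar J_j|\le3P\nu\qquad(1\le j\le p).
\end{equation}

\paragraph{Step 4: The queues persist until $t=0$.}
At time $t_2$ we have $u\ge-u_0\ge-1$.
By Lemma~\ref{lem:rec}, \eqref{eq:close}, and \eqref{eq:err},
\[
|\hat S_j|\le2P(p+1)+1<U+u.
\]
The definition of $\hat S_j$ can be rewritten as
\[
\frac{\beta\theta-\pi_j}{a}=\frac{2^j(U+u)-\hat S_j}{1-2^j\kappa}\qquad(1\le j\le p).
\]
On the right, the numerators are positive and strictly increasing in $j$, and the denominators are positive and decreasing.
Hence $\pi_0\ge\beta\theta>\pi_1>\dots>\pi_p$.
Also, $\mu_p\pi_p=\hat S_p+k_p(U+u)>0$.
Thus all main links are queued at $t_2$, and continuity forces $t_2=0$.

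By \eqref{eq:err} and the slope bounds in Lemma~\ref{lem:rec}, the ramp flows into nodes $1$ and $p$ up to $t=0$ differ from $\bar J_1(p)$ and $\bar J_p(p)$ by at most $5P\nu<0.01$.

\paragraph{Step 5: No ramp is used after $t=0$.}
Fix a ramp node $j$, and put $\varphi(t)=s(t)+\min_{1\le k\le j}\pi_k(t)$.
By Step~4 and \eqref{eq:ramp}, $\varphi(0)=\pi_j(0)\ge\rho_0-D_j$.

Consider almost any $t>0$ with $\varphi(t)<\rho_0$, and let $k$ be the smallest index attaining the minimum.
Then $\pi_{k-1}>\pi_k$; for $k=1$ this follows from $\pi_0+s\ge\rho_0$.
Thus main link $k$ is queued.
By (iii), \eqref{eq:ybound}, and $\mu_k\ge1$,
\[
v_k\le(1+\eps)^2(1+\delta/4)<1+\delta<1+\gamma.
\]
By (F1), $\dot\varphi=\gamma+1-v_k>0$.
So $\varphi$ is strictly increasing as long as it is below $\rho_0$.
Consequently, $\pi_j+s\ge\varphi>\rho_0-D_j$ for all $t>0$, and node $j$ is never open again.

The flows in Step~4 are therefore the total ramp flows.
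Since $Gb_p=G'\xi_i$, Lemma~\ref{lem:rec} gives the stated values. \qed

\end{document}
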